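\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\title{On the number of strain gauges needed to stabilize the spatial oscillations of an elastic manipulator model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A linear model of an undamped Euler--Bernoulli manipulator with a payload and smooth coefficients is studied. Its turning and raising motions are controlled separately by angular accelerations. The static linear feedbacks that give strong asymptotic stability without using elastic velocities are characterized. It is proved that, if the modal input coefficients are non-zero and change sign $S$ times, then $S+1$ pointwise strain gauges suffice in addition to the angle and angular velocity sensors. For every odd $S$ this bound is attained by the turning motion of some manipulator. If the two bending stiffnesses are proportional and the raising angle lies in $[0,\pi/2)$, the minimal number is found exactly: three gauges in total suffice whenever stabilization is possible.
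\end{abstract}

\section{Introduction}

Zuyev~\cite{Z} constructed a feedback that makes an equilibrium of a spatial flexible manipulator stable in the sense of Lyapunov. It does not use the velocities of the beam. Because of gravity, however, it contains integrals of the deflection and of the strain over the whole beam. We ask whether these distributed measurements can be replaced by finitely many strain gauges, and how many are needed.

For planar arms, feedback of the strain at the root is classical~\cite{GLZ,LGM}. The role of the signs of modal actuator and sensor coefficients is also well known for truncated models~\cite{Gev} and in the theory of negative-imaginary systems~\cite{PL}. More recently, strong asymptotic stability was obtained by velocity feedback for a beam with an attached mass~\cite{KZ}, and approximate controllability was proved for a translating non-uniform beam with a payload~\cite{CBN}. In the model of~\cite{Z} the beam sags, and its root lies behind the turning axis. Different modes may then require opposite signs of the root strain gain. We are not aware of earlier bounds on the number of gauges needed to stabilize all the modes in this situation.

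Theorem~1 below characterizes the stabilizing feedbacks without elastic velocities. Theorems~2 and~3, which are the principal results, give an upper bound for the number of gauges and show that it is sharp.

\section{Equations of Motion}

The linearized model of~\cite{Z} consists of two independent systems of the form
\begin{equation}\label{pde}
\begin{gathered}
\ddot\eta+\frac1\rho(c\eta'')''=\gamma\phi+\psi u,\quad x\in(0,l),\qquad \ddot\phi=u,\qquad \eta|_{x=0}=\eta'|_{x=0}=0,\\
\ddot\eta-\frac1m(c\eta'')'=\gamma\phi+\psi u,\qquad \ddot\eta'+\frac cJ\eta''=\psi'u\qquad\text{at } x=l.
\end{gathered}
\end{equation}
Here $\eta$ is the deflection, $\phi$ is the deviation of the angle, and the control $u$ is the angular acceleration. The data are
$$
\begin{array}{lllll}
\text{turning:}& c=c_z,& J=J_3,& \gamma=0,& \psi=x\cos\varphi-z_0(x)\sin\varphi-R;\\
\text{raising:}& c=c_y,& J=J_2,& \gamma=g\sin\varphi,& \psi=-x,
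\end{array}
$$
where $\varphi$ is the raising angle at the equilibrium and $R>0$ is the platform radius. The static deflection under gravity is $z_0=-g\cos\varphi\,\chi_{c_y}$, where
$$
c\chi_c''=\mathcal M(x):=m(l-x)+\int_x^l(t-x)\rho(t)\,dt,\qquad \chi_c(0)=\chi_c'(0)=0.
$$
We assume throughout that $\rho,c,c_y,c_z\in C^\infty[0,l]$ are positive, $m,J>0$, $\psi\in C^\infty[0,l]$, and $(\psi(0),\psi'(0))\ne(0,0)$. The last condition holds for both motions.

As in~\cite{Z}, we write~(\ref{pde}) as $\dot\xi=A\xi+Bu$ in the space $X$ of vectors $\xi=(\eta,\zeta,\phi,\omega,p,q)\in H^2(0,l)\times L_2(0,l)\times\mathbb R^4$ with $\eta(0)=\eta'(0)=0$. Here $\zeta=\dot\eta$ and $\omega=\dot\phi$. The domain $D(A)$ is given by $\eta\in H^4$, $\zeta\in H^2$, $\zeta(0)=\zeta'(0)=0$, $p=\zeta(l)$, $q=\zeta'(l)$.

The modes of the beam solve the self-adjoint problem
\begin{equation}\label{eig}
\begin{gathered}
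M=ce'',\qquad M''=\lambda\rho e,\qquad e(0)=e'(0)=0,\\
M'(l)=-m\lambda e(l),\qquad M(l)=J\lambda e'(l).
\end{gathered}
\end{equation}
Let $\lambda_n=\mu_n^4$, $\mu_n>0$, $n\ge1$, be its eigenvalues in increasing order. We take the eigenfunctions $e_n$ orthonormal with respect to
$$
(f_1,f_2)=\int_0^l\rho f_1f_2\,dx+mf_1(l)f_2(l)+Jf_1'(l)f_2'(l).
$$
They form an orthogonal basis for the energy norm $(\int c\eta''^2dx)^{1/2}$. Hence the moments $M_n=ce_n''$ form an orthogonal basis of $L_2(dx/c)$. Put $\mathcal Lf=c(f''/\rho)''$ and
$$
f^{[0]}=f,\quad f^{[1]}=f',\quad f^{[2]}=f''/\rho,\quad f^{[3]}=(f''/\rho)',\quad f^{[i+4]}=(\mathcal Lf)^{[i]}.
$$
Then $\mathcal LM_n=\lambda_nM_n$, and $f=M_n$ satisfies
\begin{equation}\label{bc}
f^{[2]}(0)=f^{[3]}(0)=0,\qquad f^{[1]}(l)=-mf^{[2]}(l),\qquad f(l)=Jf^{[3]}(l).
\end{equation}
Below, $C$ denotes various positive constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. We also set
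$$
\tau(x)=\int_0^x(\rho/c)^{1/4}dt,\qquad L=\tau(l),\qquad \Phi(s)=\tfrac12(\cos s-\sin s+e^{-s}).
$$

{\bf Lemma~1.} {\em The eigenvalues and the zeros of $M_n$ are simple, $M_n(l)\ne0$, and $M_n(0)M_n'(0)<0$. Choose $M_n(0)>0$ and put
$$
w_n=M_n/M_n(0),\qquad h_n=-1/w_n'(0)>0.
$$
Then $M_n(0)\asymp n^2$, and $\mu_nL=\pi(n+n_0+\frac12)+O(1/n)$ with an integer $n_0$. For $i=0,\dots,3$, uniformly in $x$,
\begin{equation}\label{as}
w_n^{[i]}(x)=\mu_n^i\vartheta_i(x)\Bigl\{\Phi^{(i)}(\mu_n\tau(x))-\tfrac12(-1)^{n+n_0}e^{-\mu_n(L-\tau(x))}+O(1/n)\Bigr\},
\end{equation}
where the $\vartheta_i$ are smooth and positive, $\vartheta_0(0)=1$, and $\vartheta_1(0)=\tau'(0)$.}

{\em Proof.} We use the positivity argument of~\cite{LN}. The derivative of each component of $(e,e',M,M')$ is a positive multiple of the next one, cyclically. If the components have one sign (zeros allowed) at a point $x<l$, they have strictly that sign at $l$, contrary to $M'(l)=-m\lambda e(l)$. Likewise, $(e,-e',M,-M')$ cannot have one sign at a point $x>0$, since $e(0)=0$. These two facts exclude $M(0)M'(0)\ge0$, $M(l)=0$, and a double zero of $M$. As $M(0)\ne0$ for every eigenfunction, the eigenvalues are simple.

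By the Liouville transformation and Birkhoff's theorem~\cite[\S4]{Nai}, the equation $(ce'')''=\mu^4\rho e$ has a fundamental system that is analytic in $\mu$ for large ${\rm Re}\,\mu$ and $|{\rm Im}\,\mu|<1$, and in which the general solution satisfies
$$
e^{(i)}(x)=\rho^{-3/8}c^{-1/8}(\mu\tau')^i\bigl\{\Theta^{(i)}(\mu\tau(x))+O(\max|C_j|/|\mu|)\bigr\},\quad i\le3,
$$
$$
\Theta(s)=C_1\cos s+C_2\sin s+C_3e^{-s}+C_4e^{s-\mu L}.
$$
Up to errors of the same order, the boundary conditions in~(\ref{eig}) state that $\Theta=\Theta'=0$ at $s=0$ and $s=\mu L$. Their determinant is a non-zero multiple of $\cos\mu L+O(1/\mu)$, so Rouch\'e's theorem gives the formula for $\mu_n$. The vector $(C_j)$ is then proportional to $(-1,1,1,-\sin\mu_nL)+O(1/n)$, and its length is $\asymp1$ because $(e_n,e_n)=1$. Since $M^{[2]}=\lambda e$ and $M^{[3]}=\lambda e'$, the remaining assertions follow. $\square$

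\medskip
The substitution $\tilde\eta=\eta-\gamma\phi\chi_c$ induces an isomorphism of $X$ that preserves $D(A)$. It replaces $\gamma$ by $0$ and $\psi$ by $\tilde\psi=\psi-\gamma\chi_c$. Writing $\tilde\eta=\sum\eta_ne_n$, we obtain
\begin{equation}\label{modal}
\dot\eta_n=\zeta_n,\quad \dot\zeta_n=-\lambda_n\eta_n+b_nu,\quad \dot\phi=\omega,\quad\dot\omega=u,\qquad b_n=(\tilde\psi,e_n).
\end{equation}
We use the equivalent norm $\|\xi\|^2=\phi^2+\omega^2+\sum(\lambda_n\eta_n^2+\zeta_n^2)$ in $X$. The norm of $D(A)$ has an additional weight $\lambda_n$ in the sum. Integration by parts gives, for smooth $f$,
\begin{equation}\label{green}
\frac{\lambda_n(f,e_n)}{M_n(0)}=\frac{f(0)}{h_n}+f'(0)+\int_0^lf''w_n\,dx.
\end{equation}
By~(\ref{as}), $1/h_n\asymp n$ and the integral tends to zero. Thus, for large $n$, the $b_n$ have one sign and
\begin{equation}\label{bn}
C^{-1}n^{-2}\le|b_n|\le Cn^{-1}.
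\end{equation}

\section{Main Results}

Consider the feedbacks
\begin{equation}\label{fb}
u=-\alpha\phi-\beta\omega-F\eta,
\end{equation}
where $\alpha,\beta\in\mathbb R$ and $F$ is a continuous linear functional on $H^4(0,l)$. The control of~\cite{Z} is of this form. We call~(\ref{fb}) {\em stabilizing} if the closed-loop operator $\tilde A$ with domain $D(A)$ generates a $C_0$ semigroup on $X$ all of whose trajectories tend to zero. By the uniform boundedness principle, this includes stability in the sense of Lyapunov.

\medskip
{\bf Theorem~1.} {\em The feedback~(\ref{fb}) is stabilizing if and only if}
\begin{equation}\label{crit}
\beta>0,\qquad \tilde\alpha:=\alpha+\gamma F\chi_c>0,\qquad b_n\,Fe_n>0\ \text{ for all } n.
\end{equation}

{\em Proof.} Put $F_n=Fe_n$ and $\epsilon_n=F_n/\lambda_n$. Then $(\epsilon_n)\in\ell^2$ and $u=-\tilde\alpha\phi-\beta\omega-\sum F_n\eta_n$.

Let the feedback be stabilizing. If $b_j=0$, the energy of the $j$th mode is conserved. If $F_j=0$, then $\tilde\eta=e_j\cos\sqrt{\lambda_j}t$, $\phi=0$ is a solution. If $\tilde\alpha=0$, there is an equilibrium with $\phi=1$. So all these numbers are non-zero. By~(\ref{bn}), the functional
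$$
V=\tilde\alpha\phi^2+\omega^2+\sum_n\frac{\epsilon_n}{b_n}\bigl\{(\zeta_n-b_n\omega)^2+\lambda_n\eta_n^2\bigr\}
$$
is continuous on $D(A)$. Along a classical solution, the $n$th term of the sum has the derivative $2F_n\eta_n\omega$, whence $\dot V=-2\beta\omega^2$. The closed operators $A$ and $\tilde A$ have the same domain, so their graph norms are equivalent, and classical solutions tend to zero in $D(A)$. Therefore
$$
V(\xi(0))=2\beta\int_0^\infty\omega^2dt,\qquad \xi(0)\in D(A).
$$
Take $\omega=1$, $\zeta_n=b_n$ for $n\le N$, and all other coordinates zero. Then $V>0$ for large $N$. Hence $\beta>0$ and $V\ge0$ on $D(A)$, which gives~(\ref{crit}).

Conversely, assume~(\ref{crit}). Now $V$ need not be equivalent to $\|\xi\|^2$, so we construct a Riesz basis in the complexified space. For $s^2\ne0,-\lambda_n$, the vector $(s-A)^{-1}B$ has the coordinates $\eta_n=b_n/(s^2+\lambda_n)$, $\zeta_n=s\eta_n$, $\phi=s^{-2}$, $\omega=s^{-1}$. Put
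$$
\Delta(s)=1+\frac\beta s+\frac{\tilde\alpha}{s^2}+\sum_n\frac{b_nF_n}{s^2+\lambda_n}.
$$
If $\Delta(s)=0$, this vector is an eigenvector of $\tilde A$. Otherwise $(s-\tilde A)^{-1}$ exists and is a rank one perturbation of the compact operator $(s-A)^{-1}$. For ${\rm Re}\,s\ge0$ we have ${\rm Re}(s\Delta(s))\ge\beta>0$. For $s=0$ or $s^2=-\lambda_j$, the eigenvalue equations give first $u=0$ and then $\xi=0$, since $\tilde\alpha,b_j,F_j\ne0$. Thus $\tilde A$ has compact resolvent, and its spectrum lies in ${\rm Re}\,s<0$.

Let $j$ be large, $s=\pm{\rm i}\sqrt{\lambda_j-z}$, and $|z|\le2b_jF_j=O(j^3|\epsilon_j|)$. By Lemma~1, $|s^2+\lambda_n|\ge C^{-1}|n-j|(n+j)^3$ for $n\ne j$. Hence
$$
\sum_{n\ne j}\frac{b_nF_n}{|s^2+\lambda_n|}\le C\sum_{n\ne j}\frac{|\epsilon_n|}{|n-j|}\to0\qquad(j\to\infty),
$$
as a convolution of two $\ell^2$ sequences. So $z\Delta(s)=b_jF_j+z(1+o(1))$ uniformly in the disc. For each choice of the sign, Rouch\'e's theorem gives a root $z\ne0$ there. The eigenvector $zb_j^{-1}\lambda_j^{-1/2}(s-A)^{-1}B$ has $\sqrt{\lambda_j}\eta_j=1$ and $\zeta_j=\pm{\rm i}+O(|\epsilon_j|)$. The squared norm of its other coordinates is at most
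$$
\frac{CF_j^2}{\lambda_j}\Bigl(\frac1{j^4}+\sum_{n\ne j}\frac1{n^2(n-j)^2(n+j)^2}\Bigr)\le C\epsilon_j^2.
$$
These eigenvectors are therefore quadratically close to an orthogonal basis of vectors of norm $\sqrt2$, with finitely many terms omitted.

We apply Guo's theorem~\cite{Guo}: if generalized eigenvectors of a densely defined operator with compact resolvent are quadratically close to a tail of a Riesz basis, then all but finitely many of them, together with finitely many further generalized eigenvectors, form a Riesz basis. Split off the finite-dimensional spectral subspace that contains the added vectors. There $\tilde A$ is a Hurwitz matrix. On the complementary spectral subspace, $\tilde A$ is diagonal in a Riesz basis, with eigenvalues in ${\rm Re}\,s<0$. Hence it generates a bounded semigroup that tends strongly to zero. $\square$

\medskip
We say that~(\ref{fb}) {\em uses $r$ gauges} if
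$$
F\eta=\sum_{j=1}^ra_j\,(c\eta'')(x_j),\qquad a_j\in\mathbb R,\quad x_j\in[0,l].
$$
Suppose that all $b_n\ne0$, since otherwise no control can stabilize~(\ref{modal}). Let $S<\infty$ be the number of sign changes of $(b_n)$, and let $\mathcal N$ be the least number of gauges in a stabilizing feedback. Write $w(x)$ for the sequence $(w_n(x))_{n\ge1}$, and $\mathcal G_r$ for the set of sequences $\sum_{j=1}^ra_jw(x_j)$, with $\mathcal G_0=\{0\}$. By Theorem~1,
\begin{equation}\label{N}
\mathcal N=\min\{r:\ \text{some } G\in\mathcal G_r \text{ has } b_nG(n)>0\text{ for all } n\}.
\end{equation}

The non-zero quasi-derivatives of $w_n$ at the root are $w_n^{[d_k]}(0)=(-1)^kv_k(n)$, where
$$
d_{2i}=4i,\quad d_{2i+1}=4i+1,\qquad v_{2i}(n)=\lambda_n^i,\quad v_{2i+1}(n)=\lambda_n^i/h_n.
$$
Thus $v_0=w(0)$ and $v_k(n)\asymp n^{d_k}$. The next lemma is an analogue of Gladwell's total positivity conditions~\cite{Gla} for the end values of beam modes. We give a proof that covers the payload.

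\medskip
{\bf Lemma~2.} {\em If $1\le n_1<\dots<n_{k+1}$, then $\det[v_i(n_{j+1})]_{i,j=0}^k>0$.}

{\em Proof.} Let $Z(f)$ be the number of sign changes of $f$ in $(0,l)$. Suppose that $f'$ has finitely many zeros. The product $ff'$ passes from negative to positive values at each zero of $f$, and it can pass back only at a sign change of $f'$. So $Z(f)\le Z(f')+\iota_0-\iota_l$, where $\iota_x=1$ if $ff'<0$ near the endpoint $x$, and $\iota_x=0$ otherwise.

Let $f,\mathcal Lf,\dots,\mathcal L^{\nu-1}f$ satisfy~(\ref{bc}), and let $\mathcal L^\nu f$ have finitely many zeros. If $f^{[i]}(l)=0$, then $f^{[i]}f^{[i+1]}<0$ near $l$. Together with~(\ref{bc}), this shows that near $l$ we have $f^{[1]}f^{[2]}<0$, and either $ff^{[1]}<0$ or $ff^{[3]}>0$. So the list $f^{[0]},\dots,f^{[3]}$ has at least two sign changes there, and the same holds for each subsequent group of four. Summation gives
\begin{equation}\label{BF}
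Z(f)\le Z(\mathcal L^\nu f)+Z_0-2\nu,
\end{equation}
where $Z_0$ counts the sign changes in the list $f^{[0]},\dots,f^{[4\nu]}$ near $0$. There is no change between $f^{[i]}$ and $f^{[i+1]}$ when $f^{[i]}(0)=0$. Hence $Z_0\le2\nu$, and the inequality is strict if $f(0)=0$.

Now we use Sturm's iteration. Suppose that $f$ is smooth, has finitely many zeros, and its expansion in the $w_n$ begins with $w_j$. The inverse $\mathcal L^{-1}$ under~(\ref{bc}) is given by four integrations, so $\lambda_j^\nu\mathcal L^{-\nu}f$ converges uniformly to a non-zero multiple of $w_j$. By~(\ref{BF}), $Z(w_j)\le Z(f)$. If $f$ is a finite combination ending with $w_j$, it solves a linear differential equation and so has finitely many zeros. Moreover, $\lambda_j^{-\nu}\mathcal L^\nu f$ converges in $C^1$ to a non-zero multiple of $w_j$. By Lemma~1, $Z(\mathcal L^\nu f)=Z(w_j)$ for large $\nu$.

The choice $f=w_{n+1}-w_n$ in~(\ref{BF}) now gives $Z(w_n)<Z(w_{n+1})$. A non-zero polynomial of degree less than $n$ that is orthogonal to $w_1,\dots,w_{n-1}$ gives $Z(w_n)\le n-1$. Thus $Z(w_n)=n-1$, and in particular $w_1>0$ on $[0,l]$.

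We prove the lemma by induction on $k$, the case $k=0$ being trivial. Consider first the consecutive indices $n,\dots,n+k$. By the induction hypothesis there are $t_0,\dots,t_k$, with $t_k=1$, such that $T_i=\sum_jt_jv_i(n+j)$ vanishes for $i<k$. The determinant is then a positive multiple of $T_k$. For $f=\sum t_jw_{n+j}$ and large $\nu$ we have $T_{2\nu}>0$, and~(\ref{BF}) gives $Z_0\ge2\nu-k$. But $Z_0$ is the number of sign changes in the list $(-1)^iT_i$, $k\le i\le2\nu$, with zeros deleted. So this list alternates strictly, and $T_k>0$.

Arbitrary indices are covered by Fekete's lemma~\cite[Ch.~2]{Pin}: in a matrix with $k+1$ columns, all minors of order $k+1$ are positive provided that those in consecutive rows are positive and all minors of order $k$ in the first $k$ columns are positive. $\square$

\medskip
{\bf Theorem~2.} {\em If all $b_n\ne0$, then $\mathcal N\le S+1$. The gauges can be placed in any prescribed neighbourhood of $x=0$.}

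{\em Proof.} We first produce the signs of $(b_n)$ by a combination of $v_0,\dots,v_S$. Then we replace $v_S,\dots,v_1$ by gauges, one at a time.

Let the sign changes occur between $n_j$ and $n_j+1$, where $n_1<\dots<n_S$. With the column ${\bf v}=(v_0,\dots,v_S)^T$, put
$$
G(n)=\det\bigl[{\bf v}(n_1)+{\bf v}(n_1+1),\dots,{\bf v}(n_S)+{\bf v}(n_S+1),{\bf v}(n)\bigr].
$$
Expand by multilinearity. By Lemma~2, each term is zero or has the sign $(-1)^{\#\{j:\,n_j\ge n\}}$. The term that takes $n_j$ when $n_j<n$, and $n_j+1$ otherwise, is non-zero. Thus $G$ or $-G$ has the signs of $(b_n)$. The coefficient of $v_S$ in $G$ is positive for the same reason.

Next let $If(x)=\int_0^xf\,dt$ and $\mathcal Kf=I^2(\rho I^2(f/c))$. By~(\ref{eig}),
$$
w_n=1-x/h_n+\lambda_n\mathcal Kw_n.
$$
Put $P_{2i}=\mathcal K^i1$ and $P_{2i+1}=\mathcal K^ix$, so that $P_k\asymp x^{d_k}$. Define
\begin{equation}\label{E}
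E_k(n,x)=(-1)^k\Bigl(w_n(x)-\sum_{i<k}(-1)^iv_i(n)P_i(x)\Bigr).
\end{equation}
Then $E_{k+2}=\lambda_n\mathcal KE_k$ and $E_k+E_{k+1}=v_kP_k$. Hence, for fixed $n$, $E_k=O(x^{d_k})$ and $E_k/P_k\to v_k(n)$ as $x\to0$. We claim that there is $\delta>0$ such that
\begin{equation}\label{low}
E_k(n,x)\ge C_k^{-1}\min\{(nx)^{d_k},(nx)^{d_{k-1}}\},\qquad k,n\ge1,\quad 0<x\le\delta.
\end{equation}
Since $\mathcal Kf\ge C^{-1}I^4f$ for $f\ge0$, it suffices to treat $E_1=1-w_n$ and $E_2=w_n-1+x/h_n$.

The $w_n$ are uniformly bounded, so $E_2=\lambda_n\mathcal Kw_n=O((nx)^4)$. Thus there is $s_0>0$ such that $nx\le s_0$ implies $E_1\ge x/(2h_n)$ and $w_n\ge\frac12$, and hence also $E_2\ge C^{-1}(nx)^4$. If $nx\ge s_0$, then $1/n=O(x)$. For small $x$ and $s=\mu_n\tau(x)\asymp nx$, formula~(\ref{as}) gives
$$
E_1=1-\Phi(s)+O(x),\qquad E_2=\Phi(s)-1+s+O(xs).
$$
We have $1-s<\Phi(s)<1$ for all $s>0$. Indeed, $\Phi$ decreases on $[0,1]$, and $|\Phi|\le2^{-1/2}+e^{-1}/2<1$ for $s\ge1$. This gives the upper bound, and the lower bound for $s\ge2$. On $(0,2]$ we have $\Phi''>0$, because $\Phi''(0)=0$, $\Phi'''>0$ on $(0,\pi/2]$, and $\sin s>\cos s$ on $[\pi/2,2]$. So the lower bound holds there too. Consequently $1-\Phi(s)\ge C^{-1}$ and $\Phi(s)-1+s\ge C^{-1}s$ when $nx\ge s_0$. For small $\delta$ these terms absorb the errors, and~(\ref{low}) is proved.

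Suppose now that $G=\sum_{i\le k}t_iv_i+\hat G$ has the signs of $(b_n)$, where $k\ge1$, $t_k\ne0$, and $\hat G\in\mathcal G_{S-k}$. Put
$$
G_x=G-t_kv_k+t_kE_k(\cdot,x)/P_k(x).
$$
We have $G(n)-t_kv_k(n)=O(n^{d_{k-1}})$, whereas for small $x$ estimate~(\ref{low}) gives
$$
E_k(n,x)/P_k(x)\ge C^{-1}n^{d_{k-1}}\min\{n,1/x\}.
$$
So there is $N$ such that both $G_x(n)$ and $G(n)$ have the sign of $t_k$ whenever $n\ge N$ and $x\le1/N$. For $n<N$ we have $G_x(n)\to G(n)$ as $x\to0$. Hence $G_x$ has the signs of $(b_n)$ for all small $x$.

By~(\ref{E}), $G_x$ is a combination of $v_0,\dots,v_{k-1}$, $\hat G$, and $w(x)$. Its coefficient of $v_{k-1}$ is $t_{k-1}+t_kP_{k-1}(x)/P_k(x)$, which is non-zero for small $x$. After $S$ such steps only $v_0=w(0)$ and $S$ other gauges remain, and~(\ref{N}) applies. $\square$

\medskip
For a lower bound we must allow gauges anywhere on the beam, including gauges that merge. Let $\mathcal W_{x_*}$ be the linear span of the sequences $(w_n^{(i)}(x_*))_{n\ge1}$, $i\ge0$. Convergence of sequences will always be termwise.

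\medskip
{\bf Lemma~3.} {\em The sum $\mathcal W$ of the spaces $\mathcal W_{x_*}$, $x_*\in[0,l]$, is direct. Let $0\ne G\in\mathcal W$, $\sigma=\pm1$, and $\sigma G(n)\ge0$ for large $n$. Then the component of $G$ in $\mathcal W_0$ has the form $\sum_{i\le k}t_iv_i$ with $\sigma t_k>0$.}

{\em Proof.} The space $\mathcal W_{x_*}$ is spanned by the sequences $w^{[i]}(x_*)$. By~(\ref{bc}), only the orders $i=d_k$ are needed at the two endpoints. By Lemma~1, each of these generators equals $n^i(T(n)+o(1))$, where $T$ is a non-zero harmonic of frequency $\pi\tau(x_*)/L\in[0,\pi]$.

A non-trivial combination of generators is therefore $n^d(T(n)+o(1))$, where $d$ is the largest order present and $T$ is a sum of non-zero harmonics with distinct frequencies in $[0,\pi]$. The Ces\`aro mean of $T^2$ is positive, so the generators are linearly independent. If $\sigma G(n)\ge0$ for large $n$, then $\sigma T-|T|\to0$, and the mean of $\sigma T$ is positive. Only the generator of highest order at $x_*=0$ can contribute to this mean. $\square$

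\medskip
{\bf Lemma~4.} {\em Let $\nu\ge1$ and $x_*\in[0,l]$. For points $x_0>\dots>x_{\nu-1}$ in a small neighbourhood of $x_*$ in $[0,l]$, there are sequences
$$
Q_k=\sum_{i\le k}a_{ki}w(x_i),\qquad a_{kk}\ne0,\quad 0\le k<\nu,
$$
such that each $Q_k(n)$ is a bounded function of the points. As the points tend to $x_*$, the $Q_k$ converge to linearly independent elements of $\mathcal W_{x_*}$. If $x_*=0$, then $Q_k\to v_k$ and $a_{kk}>0$.}

{\em Proof.} For $0<x_*<l$ take ordinary divided differences. Their limits are independent by the proof of Lemma~3.

At an endpoint we use generalized divided differences (cf.~\cite{KS}). Put $t=|x-x_*|$. We have expansions
\begin{equation}\label{exp}
w_n=\sum_{i\le k}\ell_i(n)P_i+O(t^{d_k+1}),
\end{equation}
where $P_i/t^{d_i}$ is smooth and positive at $t=0$, and the $\ell_i\in\mathcal W_{x_*}$ are independent. For $x_*=0$ this is~(\ref{E}), with $\ell_i=(-1)^iv_i$. For $x_*=l$, let $0=d_0<d_1<\dots$ denote instead the orders of vanishing at $l$ of the non-zero finite combinations of the $w_n$. These orders are finite, and there are infinitely many of them. Let $P_i$ be such a combination of order $d_i$, with the appropriate sign. Successive subtraction gives~(\ref{exp}). The coefficients $\ell_i$ are combinations of derivatives at $l$. They are biorthogonal to the $P_i$, and hence independent.

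Define $D_0f=f/P_0$ and $D_kf=(D_{k-1}f)'/(D_{k-1}P_k)'$, with derivatives taken in $t$. By induction, $D_kP_i=0$ for $i<k$ and $D_kP_k=1$. Also, for $d>d_k$, the operator $D_k$ maps $t^dC^\infty$ into $t^{d-d_k}C^\infty$ and preserves the sign of the smooth factor at $0$. So the denominators are positive on some interval $0<t\le\delta$ for all $k<\nu$, and $D_kw_n=\ell_k(n)+O(t)$.

By Rolle's theorem, if $f$ has $k+1$ zeros in $[0,\delta]$, then $D_kf$ vanishes in their convex hull. Hence interpolation by $P_0,\dots,P_k$ at $x_0,\dots,x_k$ is uniquely solvable, and the coefficient of $P_k$ in the interpolant of $w_n$ is a value of $D_kw_n$ in that hull. Let $(-1)^kQ_k(n)$ be this coefficient. Boundedness and convergence follow.

Finally, $(-1)^ka_{kk}$ is the coefficient of $P_k$ in the interpolant $P$ that equals $1$ at $x_k$ and $0$ at the other $k$ points. It is non-zero by uniqueness of interpolation at those $k$ points. If $x_*=0$, the mean value theorem shows inductively that $(-1)^iD_iP$ is positive at some point followed by $k-i$ zeros. For $i=k$ this means $a_{kk}>0$. $\square$

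\medskip
{\bf Theorem~3.} {\em (i) Every stabilizing feedback with finitely many gauges has a gauge at $x=0$. In particular, $\mathcal N=S+1$ if all $b_n\ne0$ and $S\le1$.

(ii) For any $\rho,c,m,J$ and any $S\ge0$, there is $\psi$ such that, for $\gamma=0$, the $b_n$ are non-zero, change sign $S$ times, and $\mathcal N=S+1$.

(iii) For any $\rho,c_z,m,J_3,R$, any $\varphi\in(0,\pi/2)$, and any odd $S$, the same conclusion holds for the turning motion with a suitable smooth $c_y>0$.}

{\em Proof.} Part (i) follows from~(\ref{N}), Lemma~3, and Theorem~2, because $b_n$ has one sign for large $n$ and $w_n(0)=1$.

For (ii) we need two properties of the closure $\overline{\mathcal G}_r$, $r\ge1$. Fix a point of $[0,l]^r$ and apply Lemma~4 to each group of its equal coordinates. For nearby distinct $x_1,\dots,x_r$, this gives a basis of the span of the $w(x_j)$. By Lemmas~3 and~4, the limiting sequences are independent, and so they are independent on some finite range $n\le N_r$. Hence, near the fixed point, the coefficients of $G$ in this basis are bounded by $C\max_{n\le N_r}|G(n)|$. A finite covering of $[0,l]^r$ gives, with a larger $N_r$,
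$$
|G(j)|\le C_j\max_{n\le N_r}|G(n)|,\qquad j\ge1,\quad G\in\overline{\mathcal G}_r.
$$
This proves the first property:

(a) {\em Any sequence of non-zero elements of $\overline{\mathcal G}_r$ has, after multiplication by positive numbers, a subsequence with a non-zero limit.}

By Lemma~3, an element of $\mathcal G_r\setminus\mathcal G_{r-1}$ determines its points and coefficients uniquely. The second property concerns its leftmost gauge:

(b) {\em Let $G\in\overline{\mathcal G}_r\setminus\overline{\mathcal G}_{r-1}$, $\sigma=\pm1$, and $\sigma G(n)\ge0$ for large $n$. Then, in every element of $\mathcal G_r$ close enough to $G$, the coefficient of the leftmost gauge has the sign $\sigma$.}

To prove (b), take any sequence in $\mathcal G_r$ that tends to $G$. Along a subsequence, the points converge, and so do the coefficients in the above basis. Thus $G\in\mathcal W$. Suppose that exactly $\nu$ points tend to $0$. The component of $G$ in $\mathcal W_0$ is $\sum_{k<\nu}t_kv_k$, where $t_k$ is the limit of the coefficient of $Q_k$ in that group. Lemma~3 gives $\nu\ge1$. The leftmost gauge enters only $Q_{\nu-1}$, and it does so with a positive weight. If $t_{\nu-1}=0$, we could omit this term without changing the limit, and then $G\in\overline{\mathcal G}_{r-1}$. So $t_{\nu-1}\ne0$, and $\sigma t_{\nu-1}>0$ by Lemma~3. This proves (b).

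Say that $G$ {\em fits} a sequence of signs $(\sigma_n)$ if $G\ne0$ and $\sigma_nG(n)\ge0$ for all $n$. We show by induction that, for each $S$, there is a sequence $(\sigma_n)$ with $S$ sign changes that no element of $\overline{\mathcal G}_S$ fits. For $S=0$ this is trivial.

Let $(\sigma_n)$ be such a sequence for $S$, with final sign $\sigma$. For large $N$, reverse its signs for $n>N$. The new sequence has $S+1$ sign changes. Suppose that, for every large $N$, some $G_N\in\overline{\mathcal G}_{S+1}$ fits it. By (a), we may assume that $G_N\to G\ne0$ along a subsequence. The limit fits $(\sigma_n)$, so $G\notin\overline{\mathcal G}_S$. Hence also $G_N\notin\overline{\mathcal G}_S$ for large $N$ in the subsequence. Apply (b) to $G$ with the sign $\sigma$, and to such a $G_N$ with the sign $-\sigma$. In the elements of $\mathcal G_{S+1}$ close to $G_N$, the leftmost coefficient must then have both signs. This contradiction completes the induction.

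It remains to realize these signs. After a global reversal, we may assume that $\sigma_n=-1$ for $n>N$. For (ii), take $\psi(0)=-1$, $\psi'(0)=0$, and $c\psi''=\sum_{n\le N}t_nw_n$. By~(\ref{green}) and the orthogonality of the $w_n$, suitable $t_n$ give $\sigma_nb_n>0$ for all $n$. Then $\mathcal N>S$ by~(\ref{N}), and Theorem~2 gives $\mathcal N=S+1$.

In (iii) we have $\sigma_1=1$, since $S$ is odd, and
$$
\psi(0)=-R,\qquad\psi'(0)=\cos\varphi,\qquad\psi''=g\sin\varphi\cos\varphi\;\mathcal M/c_y.
$$
Enlarge $N$ so that $R/h_n>1+\cos\varphi$ for $n>N$, and put $f=c_z^{-1}\sum_{n\le N}t_nw_n$. Choose $t_2,\dots,t_N$, and then a large $t_1$, so that
$$
\sigma_n\Bigl(\cos\varphi-\frac R{h_n}+\int_0^lfw_n\,dx\Bigr)\ge1\quad\text{for all } n
$$
and $f>0$ on $[0,l]$. This is possible because $w_1>0$. Now set $c_y=g\sin\varphi\cos\varphi\,(\mathcal M+\varepsilon)/f$ with $\varepsilon>0$. As $\varepsilon\to0$, we have $\psi''\to f$ in $L_1(0,l)$. The $w_n$ are uniformly bounded and do not depend on $c_y$. So~(\ref{green}) gives $\sigma_nb_n>0$ for all $n$ when $\varepsilon$ is small. $\square$

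\medskip
Thus no fixed number of gauges serves all manipulators. The situation is different when the ratio $c_y/c_z$ is constant, as it is for geometrically similar cross sections.

\medskip
{\bf Corollary.} {\em Let $0\le\varphi<\pi/2$. For the raising motion, $\mathcal N=1$. Suppose further that $c_y=\kappa c_z$ with a constant $\kappa$, and put
$$
R_n=\Bigl(h_n+\frac{g\sin\varphi}{\kappa\lambda_n}\Bigr)\cos\varphi,
$$
where $h_n,\lambda_n$ refer to the turning motion. Then $R_n$ decreases strictly to $0$. For the turning motion, $\mathcal N=1$ if $R>R_1$, and $\mathcal N=2$ if $R_{j+1}<R<R_j$ for some $j$. If $R=R_j$, no control can stabilize it.}

{\em Proof.} By~(\ref{green}), $(1,e_n)>0$ and $(x,e_n)=h_n(1,e_n)$. Also $\lambda_n(\chi_c,e_n)=\int_0^l\mathcal Me_n''\,dx=(1,e_n)$. Hence $b_n=-(h_n+\gamma/\lambda_n)(1,e_n)<0$ for the raising motion, and $b_n=(R_n-R)(1,e_n)$ for the turning motion. Lemma~2 with $k=1$ shows that $h_n$ is strictly decreasing, and $h_n\to0$ by Lemma~1. Theorem~3(i) gives the values of $\mathcal N$. If $R=R_j$, then $b_j=0$. $\square$

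\medskip
{\bf Remark.} The controls in the Corollary are explicit. Let $a,\alpha,\beta>0$. The raising motion is stabilized by
$$
u=-\alpha\phi-\beta\omega+a\,(c_y\eta'')(0),\qquad \alpha>a\,g\mathcal M(0)\sin\varphi.
$$
For the turning motion with $R_{j+1}<R<R_j$, choose $h\in(h_{j+1},h_j)$ and apply the replacement step of Theorem~2 to $G=v_0-hv_1$. For all small $x_1>0$ this gives the stabilizing control
$$
u=-\alpha\phi-\beta\omega-a\Bigl\{\Bigl(1-\frac h{x_1}\Bigr)(c_z\eta'')(0)+\frac h{x_1}(c_z\eta'')(x_1)\Bigr\}.
$$
The expression in braces is the bending moment extrapolated linearly to the point $x=h$. For the distributed feedback of~\cite{Z}, formula~(\ref{green}) shows that $Fe_n$ is a positive multiple of $\lambda_nb_n$. By Theorem~1, that feedback with a large angle gain is asymptotically stabilizing exactly when all $b_n\ne0$.

\section{Conclusions}

Whenever a motion of the manipulator can be asymptotically stabilized, the distributed measurements of~\cite{Z} can be replaced by $S+1$ strain gauges, and this bound cannot be improved in terms of $S$. For proportional stiffnesses and $0\le\varphi<\pi/2$, one gauge for raising and at most two for turning are enough.

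These counts concern static linear feedback applied to each motion separately, with the angular acceleration as the input. Measurements that a drive may need in order to produce this acceleration are not counted. The static deflection in Theorem~3(iii) is not claimed to be small. For a given beam with $S\ge2$ we know only that $2\le\mathcal N\le S+1$, and the exact value remains to be found.

\begin{thebibliography}{99}
\bibitem{CBN} S.~Chatterjee, A.~Batra, V.~Natarajan, Motion planning and approximate controllability of a moving cantilever beam with a tip-mass, arXiv:2604.10750 (2026).
\bibitem{GLZ} S.S.~Ge, T.H.~Lee, G.~Zhu, Improving regulation of a single-link flexible manipulator with strain feedback, {\em IEEE Trans. Robot. Automat.} 14 (1998), 179--185.
\bibitem{Gev} W.B.~Gevarter, Basic relations for control of flexible vehicles, {\em AIAA J.} 8 (1970), 666--672.
\bibitem{Gla} G.M.L.~Gladwell, The inverse problem for the Euler--Bernoulli beam, {\em Proc. Roy. Soc. London A} 407 (1986), 199--218.
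\bibitem{Guo} B.-Z.~Guo, Riesz basis approach to the stabilization of a flexible beam with a tip mass, {\em SIAM J. Control Optim.} 39 (2001), 1736--1747.
\bibitem{KZ} J.~Kalosha, A.~Zuyev, Asymptotic stabilization of a flexible beam with an attached mass, arXiv:2105.08439 (2021).
\bibitem{KS} S.~Karlin, W.J.~Studden, {\em Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{LN} W.~Leighton, Z.~Nehari, On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, {\em Trans. Amer. Math. Soc.} 89 (1958), 325--377.
\bibitem{LGM} Z.-H.~Luo, B.-Z.~Guo, \"O.~Morg\"ul, {\em Stability and Stabilization of Infinite Dimensional Systems with Applications}, Springer, 1999.
\bibitem{Nai} M.A.~Naimark, {\em Linear Differential Operators, Part I}, Ungar, 1967.
\bibitem{PL} I.R.~Petersen, A.~Lanzon, Feedback control of negative-imaginary systems, {\em IEEE Control Systems Magazine} 30 (2010), no.~5, 54--72.
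\bibitem{Pin} A.~Pinkus, {\em Totally Positive Matrices}, Cambridge University Press, 2010.
\bibitem{Z} A.L.~Zuyev, Stabilization of the spatial oscillations of an elastic system model, arXiv:0707.2209 (2007).
\end{thebibliography}

\end{document}
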